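# Guessing or Backpropagation: The Complexity of Non-suspect Loading Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

*A loading problem is non-suspect when the Hessian entries of its error are bounded and the gradient stays large along the trajectory of canonical gradient descent. With m weights and n examples, this algorithm costs O(mn) under a strong initialization oracle and O(m²n) under a weak one. The first bound has been regarded as optimal and the second as apparently not. We prove the reverse. Strongly non-suspect problems are solved by a constant number of random guesses, whereas weakly non-suspect problems require Θ(m²n) scalar queries. More generally, if the squared gradient norm is at least m/K and K ≤ m, the query complexity has order* $\min\{2^{\Theta(K)},Kmn\}$*. Under the strong exponential time hypothesis, the bound m²n admits no polynomial improvement even for explicitly given systems whose oracle is a random initialization.*

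**Index Terms-** Computational complexity, gradient descent, initialization oracles, lower bounds, suspiciousness.

## 1. Introduction

Suppose we are told that batch gradient descent, started from a given point, will load a training set without ever meeting a small gradient. Is running it then the cheapest way to load that set?

Frasconi, Gori, Fanelli, and Protasi [7] formalized this promise as *non-suspiciousness*. For strong initialization oracles they obtained the cost $O(mn)$, and argued that it is optimal because all examples and all weights must be considered. For weak oracles they obtained $O(m^2n)$ and remarked that optimality appears to fail.

The closest later results concern the search for stationary points. The number of steps of gradient descent is optimal in high dimension [4], and even in dimension seven [12]. These results do not show that each step must visit every example. Indeed, variance reduction replaces the factor $n$ by $\sqrt n$ after one initial epoch [6], and the lower bounds for finite sums grow accordingly [11]. Non-suspiciousness poses a different problem, since it promises a small *error* but constrains the gradient along only *one trajectory*.

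In this paper we determine the complexity of this problem for both kinds of oracle and for all intermediate gradient bounds. Only two algorithms matter, blind guessing and canonical gradient descent. The second becomes optimal, up to a constant factor, once the promised gradient norm falls below a threshold of order $\sqrt{m/\log(mn)}$.

## 2. Non-suspect problems and their cost

Let $e_q(W)\in[0,1]$ be the error of a parametrical system with weights $W\in\mathcal R^m$ on example $q$, and let $E=\frac1n\sum_{q=1}^n e_q$. Any such functions arise from a parametrical system, by taking $e_q$ as the output and zero as the target. Canonical gradient descent is

$$W_{k+1}=W_k-\kappa\,\frac{\nabla E(W_k)}{\|\nabla E(W_k)\|^2}.\tag{1}$$

By translating and rescaling the weights, we may assume that the oracle returns $W_0=0$ and that the bound $h$ on the Hessian entries is one. We fix a tolerance $0<\epsilon<1/60$, on which constants may depend.

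**Definition 1** *Let $K\ge1$ and $0<\kappa\le1/K$. A loading problem is $K$-non-suspect if*

1. *$E\in\mathcal C^2$ and $|\partial^2E/\partial W_i\partial W_j|\le1$ everywhere;*
2. *$\|\nabla E(W_k)\|^2\ge m/K$ at every iterate of (1) preceding the first one with $E\le\epsilon$.*

In the notation of [7], a strong oracle gives $K=h/\epsilon_s^2=\Theta(1)$ and a weak oracle gives $K=hm/\epsilon_s^2=\Theta(m)$. The step prescribed there has $\kappa=\Theta(1/K)$.

The Hessian has spectral norm at most $m$, so each step lowers $E$ by at least $\kappa-K\kappa^2/2\ge\kappa/2$. Each step has length at most $\kappa\sqrt{K/m}$. Hence, within $2/\kappa$ steps, (1) reaches a point $W^*$ with

$$E(W^*)\le\epsilon,\qquad \|W^*\|^2\le4K/m.\tag{2}$$

**Definition 2** *A probe selects $q$ and $W$, and returns either $e_q(W)$ or one directional derivative of $e_q$ at $W$, as an exact real number. A pass returns both $e_q(W)$ and $\nabla e_q(W)$. A randomized algorithm solves a problem if, with probability at least $2/3$, it returns weights with $E\le3\epsilon$.*

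A pass is one run of Backpropagation on one example and amounts to $m+1$ probes. Thus, for $\kappa=\Theta(1/K)$, equation (1) uses $O(Kn)$ passes, or $O(Kmn)$ probes. The factor three is immaterial, since the oracles of [7] provide a gradient bound for every tolerance.

## 3. Strong oracles and random guessing

Weight guessing was proposed in [8] as an experimental test of whether a learning task is trivial. Every strongly non-suspect problem is trivial in this sense.

**Theorem 1** *For a $K$-non-suspect problem, a random vector $W\sim N(0,\frac\epsilon m I)$ satisfies $E(W)\le2\epsilon$ with probability at least $\frac1{16}e^{-4K/\epsilon}$. Consequently, the problem can be solved with $2^{O(K)}$ evaluations of the functions $e_q$, whatever $m$ and $n$ are.*

*Proof:* Add the coordinates of $W$ to $W^*$ one at a time. By Taylor's theorem, each raises the expected error by at most $\epsilon/(2m)$. Hence $E(W^*+W)$ has mean at most $3\epsilon/2$, and it is at most $2\epsilon$ with probability at least $1/4$.

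The density of $W^*+W$ with respect to the law of $W$ has second moment $\exp(m\|W^*\|^2/\epsilon)$. By (2) and the Cauchy–Schwarz inequality,

$$\tfrac1{16}\le \Pr[E(W)\le2\epsilon]\;e^{4K/\epsilon}.$$

Now draw $r=\lceil48e^{4K/\epsilon}\rceil$ guesses and return the one with the least average error on $O(\epsilon^{-2}\log r)$ random examples. With probability at least $0.95$, some guess has error at most $2\epsilon$. By Hoeffding's inequality, with probability at least $0.95$ all the estimates are accurate to $\epsilon/2$. $\diamond$

In particular, given random access to the examples, a strongly non-suspect multilayer perceptron can be loaded in $O(m)$ operations. The lower bound $\Omega(mn)$ stated in Theorem 2 of [7] therefore fails for randomized algorithms.

## 4. An error surface with a lock

We now build surfaces on which a small error requires a hidden key $u\in\{\pm1\}^d$, and on which gradient descent collects that key along its way. The idea of programming gradient descent to carry out a computation comes from [1, 2]. Here it must be done with bounded Hessian entries and without losing more than a constant factor in the number of steps.

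Let $d\le p$ and $T$ be integers with $6d\le m$, $2p\le m$, and $\lambda\doteq T/d\ge2$. Let $D\ge5$ and $\omega^2\doteq m/(DT)$. Choose disjoint blocks of weights, $2d+1$ of size $\lfloor m/(6d)\rfloor$ and $p$ of size $\lfloor m/(2p)\rfloor$. To a block $\mathcal B$ attach the coordinate $\omega|\mathcal B|^{-1/2}\sum_{i\in\mathcal B}W_i$. The first blocks give a *clock* $t$ and vectors $y,\tilde y\in\mathcal R^d$, and the others give a *memory* $z\in\mathcal R^p$. We write $\phi\doteq\sqrt T\,y$. Scalar functions act on vectors coordinatewise.

Let $\vartheta(s)$ equal $6s^5-15s^4+10s^3$ on $[0,1]$, zero for $s\le0$, and one for $s\ge1$. Define

$$f(t)\doteq\int_t^\infty\vartheta(s+2)\vartheta(12-s)\,ds,\qquad A\doteq\frac1d\sum_i(1-\cos\phi_i),\qquad B\doteq\frac1d\sum_i\sin^2\phi_i .$$

Our errors are $e_q\doteq F_q/20$, where

$$F_q\doteq f(t)+2+\vartheta(3-t)A+S_q-\vartheta(t-8)B-\vartheta(t-10)\Lambda(\sin\phi).\tag{3}$$

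The *sensor* $S_q(t,y,\tilde y,z)$ is a $\mathcal C^2$ function that vanishes for $t\notin[3,8]$ and satisfies $|S_q|,|\partial_tS_q|\le1/10$. The *lock* $\Lambda:\mathcal R^d\to[0,1]$ is a $\mathcal C^2$ function with $\Lambda(s)=1$ whenever $u_is_i\ge3/4$ for all $i$. Unless stated otherwise,

$$\Lambda(s)=\vartheta\big(4\langle u,s\rangle/d-2\big).$$

Then $0\le e_q\le1$, and $E\ge1/20>3\epsilon$ wherever the lock vanishes. For fixed $\phi$ and a uniformly random key, Hoeffding's inequality gives

$$\Pr\big[\langle u,\sin\phi\rangle\ge d/2\big]\le e^{-d/8}.\tag{4}$$

By the choice of the block sizes, each $e_q$ has Hessian entries bounded by one provided that

$$|\partial^2F_q|\le D\lambda\ \text{ in the variables }t,y,\tilde y,\qquad|\partial^2F_q|\le1/p\ \text{ whenever }z\text{ is involved}.\tag{5}$$

The terms of (3) other than the sensor satisfy (5) with an absolute constant $D$.

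Let $F=\frac1n\sum_qF_q$. A gradient step on $E$ with learning rate $\gamma_k\le1/m$ is a gradient step on $F$ with rate $\eta_k=\omega^2\gamma_k/20\le1/(100T)$.

A *window* is an interval $I\subset[3,8]$ of length $|I|\ge1/T$. Its bump $b_I(t)$ is $\vartheta(4s)\vartheta(4-4s)$, where $s=(t-\min I)/|I|$. The bump equals one on the middle half of $I$.

**Lemma 1** *Run gradient descent with any rates $0<\gamma_k\le1/m$ from a point where $|t|\le1$ and $|\tan(\phi_i/2)|\le e^{\lambda/8}$ for all $i$. Take the angles modulo $2\pi$.*

1. *For each window $I$ crossed by the clock, $|I|/3\le\sum_k\eta_kb_I(t_k)\le4|I|/3$. The lower bound already holds for the iterates in the middle half of $I$.*
2. *At the first iterate with $t\ge3$, all $|\phi_i|\le2e^{-\lambda/8}$.*
3. *Suppose that the first iterate with $t\ge8$, if there is one, satisfies*
$$e^{-\lambda/8}\le u_i\phi_i\le1\quad\text{for all }i.\tag{6}$$
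*Then $\|\nabla E(W_k)\|\ge\omega E(W_k)/25$ for every $k$.*

*Proof:* The clock speed $-\partial_tF$ always lies in $[0,5]$. It is at least $0.9$ on $[-1,11]$, at most $1.1$ on $[3,8]$, and equal to one on $[1,2]$ and $[9,10]$. One step advances the clock by at most $1/(20T)$. Thus the rates $\eta_k$ sum to at least $0.45|I|/1.1$ over the middle half of $I$, and to at most $1.05|I|/0.9$ over $I$. This proves the first claim. Likewise, they sum to at least $1/2$ over each of $[1,2]$ and $[9,10]$.

If $0<\psi<\pi$ and $0\le\theta\le1$, then $\psi^+=\psi-\theta\sin\psi$ lies in $(0,\psi]$ and

$$\tan(\psi^+/2)\le e^{-\theta/2}\tan(\psi/2).\tag{7}$$

Indeed, $\log\tan(s/2)$ has derivative $1/\sin s$, and $\sin s\le2\sin\psi$ on $[\psi^+,\psi]$.

For $t<3$, the quantity $|\phi_i|$ follows this recursion with $\theta=\eta_k\lambda\vartheta(3-t)$. Hence $\tan(|\phi_i|/2)$ falls to at most $e^{\lambda/8-\lambda/4}$, which proves the second claim.

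For $8\le t\le10$, the quantity $\pi-2u_i\phi_i$ follows the recursion with $\theta=2\eta_k\lambda\vartheta(t-8)$. By (6), when the clock reaches $10$ we have $\cot(u_i\phi_i)\le e^{\lambda/8-\lambda/2}\le1/2$, so $u_i\sin\phi_i>3/4$. The lock is then locally equal to one and exerts no force on $\phi$. The same recursion therefore continues and preserves these inequalities.

For $t\ge11$ we thus have $F=f+1-B$. There $|f'|\ge f$, because $|f'|$ is nonincreasing and vanishes beyond $12$. Moreover,

$$\|\nabla_yF\|^2=\frac{\lambda}{d}\sum_i4\sin^2\phi_i\cos^2\phi_i\ge1-B\ge(1-B)^2.$$

So $\|\nabla F\|\ge F/2$. For $t\le11$ we have $\|\nabla F\|\ge0.9\ge F/25$. Finally, $\|\nabla E\|=\omega\|\nabla F\|/20$. $\diamond$

We shall apply the lemma to the rates

$$\gamma_k=\frac{\kappa}{\max\{\|\nabla E(W_k)\|^2,\;m/K\}}\le\frac1m.\tag{8}$$

If (5) and (6) hold and $625DT\le\epsilon^2K$, these rates reproduce (1) until $E\le\epsilon$, and the problem is $K$-non-suspect.

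## 5. Optimality of canonical gradient descent

**Theorem 2** *There are constants $c,C>0$ with the following property. For $C\le K\le m$, $n\ge1$, and $0<\kappa\le1/K$, every algorithm that solves all $K$-non-suspect problems makes at least*

$$c\,\min\{2^{cK},\;Kmn\}$$

*probes in the worst case. This remains true if every $e_q$ has Hessian entries bounded by one.*

*Proof:* Let $\lambda$ and $D$ be sufficiently large absolute integer constants. Let $d$ be the largest power of two with $625D\lambda d\le\epsilon^2K$, and put $T=\lambda d$. Then $d=\Theta(K)$, and $d$ is as large as needed if $C$ is large. Set

$$N=e^{d/100},\qquad p=\lfloor\min\{m/2,N\}\rfloor,\qquad n_0=\min\{n,\lfloor N/p\rfloor\}.$$

We have $p\ge400d$ and $\frac13\min\{mn,N\}\le pn_0\le N$. It suffices to show that $R=\lfloor10^{-5}dpn_0\rfloor$ probes are not enough.

The sensor has three stages. The first writes a vector into the memory. The second recognizes that vector and responds by spelling out a faint copy of the key. The third amplifies the copy. For the first two, divide $[3,7]$ into windows $I_1,\dots,I_{4d}$ of length $1/d$. We use the saturation $\chi(s)\doteq\int_0^s\vartheta(2-|r|)\,dr$, which is the identity on $[-1,1]$ and has zero derivative outside $(-2,2)$.

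*Writing the memory.* Split the examples into $n_0$ groups of nearly equal sizes $n_g$. Draw independent standard Gaussian vectors $X_{j,g}\in\mathcal R^p$ for $j\le d$ and $g\le n_0$. For $q$ in group $g$, the sensor on $I_j$ is

$$S_q=-N^{-6}\frac{n}{n_0n_g}\,b_{I_j}(t)\,\langle X_{j,g},\chi(z)\rangle .$$

Let $Z$ be the $p\times d$ matrix with columns $(pn_0)^{-1/2}\sum_gX_{j,g}$, and let $\bar Z=Z\mathbf 1/\sqrt d$. The singular values of a standard Gaussian $p\times d$ matrix lie within $\sqrt d+s$ of $\sqrt p$ with probability at least $1-2e^{-s^2/2}$ [5]. Hence, with probability $1-o(1)$ as $d\to\infty$, the singular values of $Z$ lie in $[0.9,1.1]$ and all entries of the $X_{j,g}$ have modulus at most $N$. Call such a draw *regular*. For a regular draw, this sensor and its derivatives up to order two are $O(N^{-2})$, as required.

Starting from zero, the memory stays in $[-1,1]^p$ and ends at

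$$z^*=N^{-6}\sqrt{p/n_0}\;Zw,\qquad \frac1{3d}\le w_j\le\frac4{3d},$$

by Lemma 1. These bounds give $\langle w,\mathbf 1\rangle\ge\sqrt d\,\|w\|/2$. Since $\|Z^{\top}Z-I\|\le0.21$, we obtain $\langle Zw,\bar Z\rangle\ge0.29\|w\|$. Therefore $\langle z^*,\bar Z\rangle\ge\|z^*\|/4$. Also $\|z^*\|\ge2N^{-7}$. It follows that the recognizer

$$G(z)\doteq\vartheta\left(\frac{10\langle z,\bar Z\rangle}{\sqrt{\|z\|^2+N^{-14}}}-1\right)$$

equals one near $z^*$. Its first two derivatives are $O(N^{14})$ everywhere.

*Spelling the key.* Let $H$ be an orthogonal Hadamard matrix, with entries $\pm d^{-1/2}$, whose rows are multiplied by independent random signs. Put $x=H\tilde y$ and $\xi=d^2x$. In the next windows all examples have the sensor $d^{-3}b_I(t)V$, where $V$ is chosen as follows.

1. In one window, $V=-aG(z)\sin\xi_1$, with a parameter $|a|\le e^{-d}$.
2. In the next $d$ windows, $V=400\cos(\xi_1/3)$.
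3. For $i=1,\dots,d-1$ in turn, one window has $V=-\frac1{10}\cos\xi_i\sin\xi_{i+1}$ and the next has $V=400\cos(\xi_{i+1}/3)$.

In the one remaining window the sensor is zero.

These sensors and their first two derivatives in $t$ are $O(1/d)$. Each involves at most two coordinates of $x$, with second derivatives $O(d)$, so its second derivatives in $\tilde y$ are $O(1)$. The mixed derivatives in $t$ and $\tilde y$ are $O(1)$, and those involving $z$ are $O(e^{-d}N^{14})$. Thus (5) holds.

In each window the memory is fixed and $\xi\leftarrow\xi-\theta_k\nabla_\xi V$, where $\theta_k\le1/100$ and $1/3\le\sum_k\theta_k\le4/3$. Consider a window with $V=400\cos(\xi_i/3)$ and $0<|\xi_i|<3\pi$. By (7), applied to $\pi-|\xi_i|/3$, it preserves the sign of $\xi_i$ and multiplies $\tan(|\xi_i|/6)$ by at least $e^{400/54}>1000$.

We claim that, for every regular draw and every key, some $a$ yields

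$$3\le u_i\xi_i\le7\quad\text{for all }i\tag{9}$$

at the end of this stage. The argument uses nested intervals, as for the horseshoe map [9].

The rates (8) are bounded below, so the clock passes $7$ in a bounded number of steps. Each iterate is continuous in $a$. The value of $\xi$ after a given window is the sum, over these iterates, of the contributions of that window and the earlier ones. It is therefore continuous in $a$.

For $a=\pm e^{-d}$, the first window gives $\pm\xi_1\ge e^{-d}/4$, and the next $d$ windows give $\pm\xi_1\ge2\pi$. Suppose inductively that, as $a$ ranges over an interval, the amplified value of $\xi_i$ covers $[-2\pi,2\pi]$. Pass to a subinterval on which $u_i\xi_i$ has range exactly $[\pi,2\pi]$. If $i=d$, we are done.

Otherwise, the coupling window moves $\xi_i$ and $\xi_{i+1}$ by at most $2/15$, and $\xi_i$ does not move again in this stage. This proves (9) for $i$. Starting from $\xi_{i+1}=0$, the coupling gives $\xi_{i+1}\le-1/40$ when $u_i\xi_i=\pi$, and $\xi_{i+1}\ge1/40$ when $u_i\xi_i=2\pi$. After the next window these values lie beyond $-2\pi$ and $2\pi$, which completes the induction.

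Let $x^0$ be the resulting value of $x$. Neither $a$ nor $x^0$ depends on the signs in $H$. Over these signs, $\|H^{\top}x^0\|_4^4$ has mean at most $3\|x^0\|^4/d$. Using also (9), at least half of the choices of signs give

$$\|x^0\|_4^4,\ \ \|H^{\top}x^0\|_4^4\ \le\ 6\|x^0\|^4/d.\tag{10}$$

*Amplifying the key.* Amplifying the $d$ coordinates separately would lose a factor $\log d$. We use instead the saddle $Q\doteq\langle x,y\rangle$. In the variables $(y,\tilde y)$ it has gradient $v=(x,H^{\top}y)$ and second derivatives bounded by $d^{-1/2}$.

Let $r_j=2^jd^{-3}$ for $0\le j\le J$, where $1/40<\lambda r_J\le1/20$. For each $r=r_j$ in turn, put $\mu=r^{-1/12}\le d^{1/4}$ and $s=\sqrt{r/\mu}$. Use a window $I$ of length $3/\mu$ with the sensor $b_I(t)P$, where

$$P\doteq-\mu r\,\chi(Q/r)\,\vartheta(2-\Gamma),\qquad\Gamma\doteq\|v\|_4^4/s^4 .$$

The lengths sum to $O(\lambda^{-1/12})$, so these windows fit in $[7,8]$.

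The function $P$ vanishes unless $\Gamma\le2$. In that region, Hölder's inequality gives the entrywise bounds

$$|\partial Q|=O(s),\qquad|\partial\Gamma|\le\frac{4\|v\|_3^3}{\sqrt d\,s^4}=O\Big(\frac{d^{-1/4}}{s}\Big),\qquad|\partial^2\Gamma|\le\frac{12\|v\|^2}{d\,s^4}=O\Big(\frac{d^{-1/2}}{s^2}\Big).$$

Consequently $P=O(\mu r)$, $\partial P=O(\sqrt{\mu r})$, and

$$\partial^2P=O\big(\mu d^{-1/2}+1+\mu d^{-1/4}+\mu^2d^{-1/2}\big)=O(1).$$

Each derivative in $t$ contributes a factor $O(\mu)$, and $\mu^3r\le\lambda^{-3/4}$. So this is an admissible sensor and (5) holds.

Assume (10). While $\Gamma<1$, a step is

$$(x,y)\leftarrow(x+\theta y,\;y+\theta x),\qquad\theta=\eta_kb_I(t_k)\,\mu\,\chi'(Q/r)\in[0,1/100].$$

We start at $(x^0,0)$, where $9r_0\le\|x^0\|^2\le49r_0$. Both vectors remain nonnegative multiples of $x^0$, with $\|y\|\le\|x\|$ and $\|x-y\|\le\|x^0\|\le\|x\|$. Moreover,

$$Q\leftarrow(1+\theta^2)Q+\theta(\|x\|^2+\|y\|^2),\qquad\|x\|^2+\|y\|^2\le2Q+49r_0.$$

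Since $\theta=0$ when $Q\ge2r$, we keep $Q\le3r$ and $\|x\|^2+\|y\|^2\le55r$. By (10), $\Gamma=O(\mu^2/d)<1$. By induction, this description is valid at every step.

In window $j$ we have $\|x\|^2+\|y\|^2\ge r_j$. For $j=0$ this follows from $\|x\|\ge\|x^0\|$, and for $j>0$ it follows inductively from $Q\ge r_{j-1}$. Until it exceeds $r_j$, therefore, $Q$ gains at least $\eta_kb_I(t_k)\mu r_j$ per step. By Lemma 1, the window ends with $Q\ge r_j$.

After the last window, $r_J/55\le\|y\|^2\le3r_J$. By (9), $u_iy_i$ lies between $\frac37\|y\|/\sqrt d$ and $\frac73\|y\|/\sqrt d$. Hence $1/200\le u_i\phi_i\le1$. This gives (6), so the problem is $K$-non-suspect.

*Counting the probes.* Call *blank* the problem obtained by setting $a=0$ and $\Lambda=0$. It agrees with the true problem on the open set

$$\Omega\doteq\Big\{\langle z,\bar Z\rangle<\tfrac1{10}\sqrt{\|z\|^2+N^{-14}},\quad\langle u,\sin\phi\rangle<d/2\Big\},$$

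on which $E>3\epsilon$. Run an algorithm with at most $R$ probes on the blank problem, with a uniformly random key. Reveal $H$ to it and condition on its random bits.

Apart from known terms, each answer is one linear measurement of one $X_{j,g}$. After orthogonalization against the earlier measurements of that vector, it reveals at most one new standard Gaussian coordinate. The conditional mean $M$ of $\bar Z=(dpn_0)^{-1/2}\sum X_{j,g}$ is thus a martingale whose increments have mean squared norm at most $1/(dpn_0)$. By Markov's inequality, $\|M\|\le1/20$ at the end of the run, except with probability $0.004$.

Given all the answers, $\bar Z-M$ is a centered Gaussian vector with covariance at most $I/p$, and the key is still uniform. Suppose that $\|M\|\le1/20$. By the Gaussian tail bound and (4), each probed point, and also the output, lies outside $\Omega$ with probability at most $e^{-p/800}+e^{-d/8}$. There are at most $de^{d/100}$ such points. Hence the whole run stays in $\Omega$ with probability at least $0.99$.

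By averaging, fix a key and a regular draw for which this probability is at least $0.9$, and choose $a$ as above. Then fix signs that satisfy (10) and for which it is at least $1/2$. On the resulting $K$-non-suspect problem, with probability at least $1/2$, the algorithm behaves as on the blank problem and fails. $\diamond$

For $\kappa=\Theta(1/K)$, Theorems 1 and 2 and equation (1) show that the probe complexity has order $\min\{2^{\Theta(K)},Kmn\}$. Canonical gradient descent is optimal when $K$ exceeds a large multiple of $\log(mn)$. Guessing beats it by a polynomial factor when $K$ is below a small multiple.

An $m$-non-suspect problem with step $\kappa\le1/K$ is also $K$-non-suspect for $K>m$. Weak oracles therefore give exactly $\Theta(m^2n)$ probes and $\Theta(mn)$ passes, provided that $\log n$ is at most a small multiple of $m$.

## 6. Random initialization and explicit systems

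The preceding problems are tuned to one starting point and one step, and they hide information from the learner. None of these features is needed for weak oracles.

**Definition 3** *A family of problems with Hessian entries bounded by one is robustly non-suspect if, with probability $1-o(1)$ over $W_0\sim N(0,I/m)$, gradient descent with any rates $0<\gamma_k\le1/m$ satisfies $\|\nabla E(W_k)\|\ge E(W_k)/25$ for all $k$.*

For such a family, random initialization is a weak oracle for every tolerance and every sufficiently small step.

The randomized strong exponential time hypothesis (SETH) states that, for every $\delta>0$, there is a $k$ such that $k$-SAT on $d$ variables has no randomized algorithm running in time $O(2^{(1-\delta)d})$. By [3], it implies the same statement for formulas with at most one satisfying assignment.

**Theorem 3** *There are robustly non-suspect families with the following properties.*

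1. *For $m\ge C\log^2(2mn)$, every algorithm that solves them needs $\Omega(mn)$ passes.*
2. *For any fixed $\rho>0$, we may take $n=m^{\rho+o(1)}$ and let the system be a feedforward circuit with $O(m)$ gates. Under SETH, for no $\delta>0$ can a randomized algorithm, given the circuit and the examples, solve them in time $O((m^2n)^{1-\delta})$.*

*The gates are sums, products, sines, cosines, and the piecewise polynomials $\vartheta$ and $f$. In the second claim the weights are returned in binary positional notation.*

*Proof:* Put $N=mn$, $\nu=N^{-4}$, and $p=d$. In both constructions we shall have $\omega\ge1$ and $\lambda\ge48\ln N$. Divide $[3,4]$ into $T$ equal windows, and single out one window $I^*$ and one example $q^*$. All sensors are zero except

$$S_{q^*}=-\nu\,\sigma(t)\,\langle u,\sin\phi\rangle,\tag{11}$$

where $0\le\sigma\le b_{I^*}$ and $\sigma=1$ on the middle half of $I^*$.

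Initially $t\sim N(0,1/(DT))$ and $\phi_i\sim N(0,1/D)$. The hypotheses of Lemma 1 thus fail with probability $O(1/T+de^{-\lambda/8})=o(1)$. When they hold, $|\phi_i|\le2N^{-6}$ as the clock reaches $3$. Each step in $I^*$ then adds $\eta_kT\nu\sigma(t_k)\cos\phi_i/n$ to $u_i\phi_i$. By Lemma 1, the total lies between $\nu/(6n)$ and $4\nu/3$. This gives (6), and hence robust non-suspiciousness.

For the first claim, take $d=\lceil24\ln N\rceil$, $D$ a large constant, $T=\lfloor m/D\rfloor$, and $\sigma=b_{I^*}$. The sensor and its first two derivatives are $O(\nu dT^2)=o(1)$, so it is admissible and (5) holds.

Choose $u$, $I^*$, and $q^*$ uniformly, and run an algorithm with at most $Tn/10$ passes on the problem without sensor or lock. It queries $q^*$ in the interior of $I^*$ with probability at most $1/10$. By (4), it queries or returns a point with $\langle u,\sin\phi\rangle\ge d/2$ with probability $o(1)$. Outside these events it behaves identically on the true problem and fails.

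For the second claim we split the variables of a formula and list the partial assignments, as in [10]. Let $\Phi$ be a $k$-CNF formula on $d$ variables with at most one satisfying assignment $u$. Use the lock

$$\Lambda(s)=\prod_{\text{clauses}}\vartheta\Big(\sum_{\text{literals}}\vartheta(\pm4s_i-2)\Big),$$

where the sign is that of the literal. It equals one when all $u_is_i\ge3/4$. It vanishes unless every clause has a literal with $\pm s_i>1/2$.

Put $\alpha=\lfloor d/(2+\rho)\rfloor$, $T=2^\alpha$, and $n=2^{d-2\alpha}$. Index the windows by $r\in\{\pm1\}^\alpha$, and let the inputs $U_q$ run through $\{\pm1\}^{d-2\alpha}$. Define

$$g_{j,q}(t)=\sum_rb_{I_r}(t)\,(r,j,U_q),\qquad S_q=-\nu\sum_{j\in\{\pm1\}^\alpha}\Lambda\big(g_{j,q}(t)\big)\,\langle g_{j,q}(t),\sin\phi\rangle .$$

The sums $\sum_rb_{I_r}(t)\,r$ and $\sum_rb_{I_r}(t)$ are computed once and shared by all $j$. Apart from the block sums, the circuit for (3) therefore has $T\,\mathrm{poly}(d)$ gates. It can be written down without knowing $u$.

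If $\Phi$ is satisfiable, only the term with $(r,j,U_q)=u$ survives. The sensor then has the form (11) with $\sigma=b_{I^*}\Lambda(b_{I^*}u)$. The first two derivatives of the lock are $\mathrm{poly}(d)$. Take $D$ to be a sufficiently large polynomial in $d$, and $m=DT$. The sensor and its first two derivatives are then at most $\nu T^2\mathrm{poly}(d)=o(1)$, condition (5) holds, the circuit has $O(m)$ gates, and $m^2n=2^d\,\mathrm{poly}(d)$.

Run the supposed algorithm for its allotted time. From its output compute each $\sin\phi_i$ to within $1/4$, which takes time nearly linear in the length of the output, and test whether the signs satisfy $\Phi$. If $\Phi$ is satisfiable and the algorithm succeeds, the lock is nonzero and the test succeeds. If $\Phi$ is unsatisfiable, the test fails. The instance is built in time $(m+n)\,\mathrm{poly}(d)$. So $\Phi$ is decided in time $O(2^{(1-\delta')d})$, with $\delta'>0$ independent of $k$, contradicting SETH. $\diamond$

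On these circuits, canonical gradient descent with Backpropagation takes $O(m^2n)$ operations, when real operations have unit cost as in [7].

## 7. Conclusions

The two initialization oracles are much further apart than the bounds $mn$ and $m^2n$ suggest. A strong oracle places the starting point so close to a solution that a random guess succeeds with constant probability. Under a weak oracle, in the worst case, no combination of sampling, variance reduction, or coordinate updates saves more than a constant fraction of the queries made by batch gradient descent.

Theorem 1 applies to multilayer perceptrons directly. The lower bounds concern general parametrical systems and, in Theorem 3, circuits in which fixed gates follow one layer of trainable weights. We have not proved them for perceptrons in which every connection is trainable.
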